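# A short proof of the degrees of freedom formula for off-the-grid sparse estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased risk estimation for a sparse model requires the divergence of its prediction with respect to the data. For the Beurling Lasso (Blasso), Poon and Peyré obtained this divergence from a stability theorem: under a nondegeneracy assumption, and outside an explicit set of observations, every solution with linearly independent atoms lies on a $C^1$ path of solutions. We give a short proof of this theorem, with an exceptional set contained in theirs. A dimension count shows that the atoms of such a solution span the same space as the whole extended support. Nearby solutions are then found by expanding the prediction in a basis. We also show that the divergence formula holds almost everywhere at solutions where it is defined, without any o-minimality assumption, and we treat Fourier sampling in dimension one.

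## 1 Introduction

### 1.1 Degrees of freedom and risk estimation

Let $y\sim\mathcal N(\mu,\sigma^2\mathrm{Id}_n)$, and let $\hat\mu:\mathbb R^n\to\mathbb R^n$ be a Lipschitz estimator of $\mu$. Stein's lemma [11] expresses its degrees of freedom as
$$
\mathrm{dof}(\hat\mu):=\sigma^{-2}\sum_i \mathrm{Cov}(y_i,\hat\mu_i(y))=\mathbb E[\operatorname{div}\hat\mu(y)].
$$
Consequently $\|y-\hat\mu(y)\|^2-n\sigma^2+2\sigma^2\operatorname{div}\hat\mu(y)$ estimates the risk without bias. To use this estimate, one needs an expression for the divergence that is valid at almost every $y$.

### 1.2 The Lasso

For the Lasso with an injective design, the divergence is almost everywhere the number of nonzero coefficients [14]. For a general design, it is the size of the smallest support of a solution [3], or equivalently the rank of the active columns of any solution [12]. Partly smooth regularizers are treated in [13], where the exceptional observations are boundaries of sets definable in an o-minimal structure. These almost-everywhere results all use a finite list of possible active sets or manifolds.

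### 1.3 Off-the-grid estimation

The Blasso [1, 2] replaces the columns of the design by a continuous family $\varphi(x)\in\mathbb R^n$, $x\in\Omega$. For $\lambda>0$, it is the following problem over finite signed Radon measures on $\Omega$:
$$
\min_{\mathbf m}\ \tfrac12\|\Phi\mathbf m-y\|^2+\lambda|\mathbf m|_{TV},\qquad \Phi\mathbf m:=\int_\Omega\varphi\,\mathrm d\mathbf m. \tag{$\mathcal P_\lambda(y)$}
$$
All solutions give the same prediction $\hat\mu(y)=\Phi\mathbf m$.

Poon and Peyré [10] computed $\operatorname{div}\hat\mu$ along a smooth path of sparse solutions. Their main theorem [10, Section 4] shows that such a path exists outside an explicit set $\mathcal H$. The implicit function theorem provides a path of critical points, and the difficulty is to show that these are global minimizers when the solution is not unique.

The proof in [10], which is the only one we know, parametrizes all solutions by a pseudo-inverse formula from [12]. It tracks a correction in the kernel of the design, uses continuity of the extended support and of the pseudo-inverse at constant rank, and builds into $\mathcal H$ equations that force unwanted amplitudes to stay zero.

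### 1.4 Contributions

Theorem 1 is the main theorem of [10], with $\mathcal H$ replaced by a subset $\mathcal H_0$ defined by two integers, a number of points and a rank. The simplification comes from one observation: outside $\mathcal H_0$, the atoms of the given solution already form a basis of the space spanned by the extended support. There are therefore no unwanted amplitudes to control. The parametrization of the solution set, the kernel correction and the additional equations all become unnecessary.

Two complements follow, neither of which is needed for Theorem 1. Theorem 2 proves the divergence formula almost everywhere for an arbitrary $C^2$ model, at any solution where the formula is defined. Theorem 3 treats Fourier sampling in 1D with the same set $\mathcal H_0$.

Several ingredients are borrowed.

- Lemma 1 is the implicit differentiation of [10], written as for nonlinear least squares [7].
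- The use of boundaries of definable sets comes from [13] and [10].
- The first step of our main proof is an off-the-grid analogue of the invariance of the active column space of the Lasso [12].
- The second step is the local reduction of semi-infinite programming [8], used for the Blasso in [5].
- The third step keeps a basis under a constant rank condition, a familiar device in nonlinear programming [9].

### 1.5 Outline

Section 2 collects the optimality conditions, and Section 3 differentiates them. Section 4 proves the main theorem, and Section 5 deals with Fourier measurements. Appendix A justifies a convention in the definition of $\mathcal H$.

## 2 The Blasso

Let $\Omega$ be a locally compact subset of $\mathbb R^d$ or of the torus $\mathbb T^d$. Let $\varphi:\Omega\to\mathbb R^n$ be continuous and vanish at infinity; the latter condition is void if $\Omega$ is compact. Derivatives are taken in a set $\Omega_0\subseteq\Omega$, open in the ambient space, on which $\varphi$ is $C^2$.

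### 2.1 Notations

We write $[k]=\{1,\dots,k\}$, $J_f$ for the Jacobian of $f$, $\mathrm{Bd}$ for the boundary, and $\Phi^*p=\langle p,\varphi(\cdot)\rangle$. For $\beta\in\mathbb R^k$ and $\mathcal X=(x_j)_j\in\Omega^k$, set
$$
\mathbf m_{\beta,\mathcal X}=\sum_j\beta_j\delta_{x_j},\qquad \Phi_{\mathcal X}=[\varphi(x_1),\dots,\varphi(x_k)].
$$
For $\mathcal X\in\Omega_0^k$, set $\Gamma_{\mathcal X}=[\Phi_{\mathcal X},J_\varphi(x_1),\dots,J_\varphi(x_k)]\in\mathbb R^{n\times k(d+1)}$.

Let $\Theta_k$ be the open set of pairs $u=(\beta,\mathcal X)$ with nonzero amplitudes and distinct positions in $\Omega_0$. We call $u$ a *solution at $y$* if $\mathbf m_{\beta,\mathcal X}$ solves $\mathcal P_\lambda(y)$. The case $k=0$ stands for the zero measure, and products through empty matrices are zero.

### 2.2 Optimality conditions and extended support

We use the standard first-order conditions [1, 5]. The problem $\mathcal P_\lambda(y)$ has a solution, and $\mathbf m$ is one if and only if $p=(y-\Phi\mathbf m)/\lambda$ satisfies
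$$
\|\Phi^*p\|_\infty\le1\qquad\text{and}\qquad\int\Phi^*p\,\mathrm d\mathbf m=|\mathbf m|_{TV}. \tag{1}
$$
These conditions give $\langle y/\lambda-p,q-p\rangle\le0$ for every $q$ in the closed convex set $C=\{q:\|\Phi^*q\|_\infty\le1\}$. Hence $p$ is the projection $p_y$ of $y/\lambda$ onto $C$. In particular, $p_y$ and $\hat\mu(y)=y-\lambda p_y$ are Lipschitz functions of $y$.

The *certificate* and the *extended support* are
$$
\eta_y=\Phi^*p_y,\qquad\mathcal E_y=\{x\in\Omega:|\eta_y(x)|=1\}.
$$
By (1), every solution is supported in $\mathcal E_y$ and has the sign of $\eta_y$. Conversely, (1) gives
$$
\Phi_{\mathcal X}\beta=\hat\mu(y)\ \text{ and }\ \beta_j\eta_y(x_j)=|\beta_j|\ \text{ for all }j\quad\Longrightarrow\quad\mathbf m_{\beta,\mathcal X}\text{ solves }\mathcal P_\lambda(y). \tag{2}
$$

There is always a solution with $\Phi_{\mathcal X}$ injective. Indeed, $\hat\mu(y)=\int\eta_y\varphi\,\mathrm d|\mathbf m|$ lies in the convex cone generated by the compact set $\{\eta_y(x)\varphi(x):x\in\mathcal E_y\}$. By Carathéodory's theorem it is a positive combination of linearly independent generators, and (2) applies.

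## 3 Local computation of the divergence

For a solution $u=(\beta,\mathcal X)\in\Theta_k$ at $y$, define as in [10]
$$
M=\Gamma_{\mathcal X}^*\Gamma_{\mathcal X}+\mathrm{diag}(0_{k\times k},Q_1,\dots,Q_k),\qquad Q_j=-\frac{\lambda}{\beta_j}\nabla^2\eta_y(x_j).
$$
We call $u$ *regular* if $M$ is invertible. Each $x_j$ maximizes $\mathrm{sign}(\beta_j)\eta_y$, so $\nabla\eta_y(x_j)=0$ and $Q_j\succeq0$. Thus $M$ is a sum of two positive semi-definite matrices, and
$$
\ker M=\Big\{(a,b):\ \Phi_{\mathcal X}a+\sum_jJ_\varphi(x_j)b_j=0\ \text{ and }\ Q_jb_j=0\text{ for all }j\Big\}. \tag{3}
$$
The formula to be established is
$$
J_{\hat\mu}(y)=\Gamma_{\mathcal X}M^{-1}\Gamma_{\mathcal X}^*,\qquad\text{and hence}\qquad\operatorname{div}\hat\mu(y)=\operatorname{tr}(\Gamma_{\mathcal X}M^{-1}\Gamma_{\mathcal X}^*). \tag{4}
$$
Write $\Psi(u)=\Phi_{\mathcal X}\beta$.

**Lemma 1.** *Let $\bar u\in\Theta_k$ be a regular solution at $\bar y$. There are open boxes $U\ni\bar y$ and $W\ni\bar u$, with $W\subseteq\Theta_k$, and a $C^1$ map $g:U\to W$ with the following property. If $u=(\beta,\mathcal X)\in W$ is a solution at $y\in U$, then $u$ is regular, $u=g(y)$, and $J_{\Psi\circ g}(y)=\Gamma_{\mathcal X}M^{-1}\Gamma_{\mathcal X}^*$.*

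*Proof.* A solution at $y$ minimizes the $C^2$ function $G(u,y)=\frac12\|\Psi(u)-y\|^2+\lambda\|\beta\|_1$ over $\Theta_k$, so it satisfies $\nabla_uG=0$. Put $D=\mathrm{diag}(\mathrm{Id}_k,\beta_1\mathrm{Id}_d,\dots,\beta_k\mathrm{Id}_d)$, so that $J_\Psi=\Gamma_{\mathcal X}D$. At a solution we have $\Psi(u)-y=-\lambda p_y$ and $\nabla\eta_y(x_j)=0$. Therefore
$$
\nabla_u^2G=J_\Psi^*J_\Psi-\lambda\nabla_u^2\Big(\sum_j\beta_j\eta_y(x_j)\Big)=DMD,\qquad\partial_y\nabla_uG=-D\Gamma_{\mathcal X}^*.
$$
The implicit function theorem gives a box $W\times U$ on which $\nabla_u^2G$ is invertible and the zeros of $\nabla_uG$ form the graph of a $C^1$ map $g$. At any solution in this box, $J_g=D^{-1}M^{-1}\Gamma_{\mathcal X}^*$. Multiplying on the left by $J_\Psi$ finishes the proof. ∎

## 4 Stability of solutions and divergence of the Blasso

The nondegeneracy assumption of [10] on an observation $y$ is the following.

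**(A1)** The set $\mathcal E_y$ is a finite subset of $\Omega_0$, and $\eta_y(x)\nabla^2\eta_y(x)\prec0$ at each $x\in\mathcal E_y$.

### 4.1 The exceptional set

For integers $0\le r\le k$, let
$$
Y_{k,r}=\{y:\ \text{some solution of }\mathcal P_\lambda(y)\text{ is supported in a set }\mathcal E\subseteq\mathcal E_y\text{ with }|\mathcal E|=k,\ \operatorname{rank}\Phi_{\mathcal E}=r\},
$$
and put
$$
\mathcal H_0=\bigcup_{k,r}\mathrm{Bd}(Y_{k,r}).
$$
Thus an observation outside $\mathcal H_0$ is interior to every $Y_{k,r}$ that contains it.

For comparison, the set $\mathcal H$ of [10] is the union of the boundaries of the projections onto the $y$ variable of sets $\mathcal Q_{k,S,s,I}$, where $k\ge1$, $s\in\{\pm1\}^k$ and $I\subseteq S\subseteq[k]$. A triple $(y,a,\mathcal E)$ belongs to $\mathcal Q_{k,S,s,I}$ when $\mathbf m_{a,\mathcal E}$ solves $\mathcal P_\lambda(y)$, the matrix $N=\Phi_{\mathcal E}$ has rank $|S|$, and
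$$
\Big[\big((N^\dagger)_{(S,\cdot)}+N_S^\dagger N_{S^c}(N^\dagger)_{(S^c,\cdot)}\big)\big(y-\lambda(N^*)^\dagger s\big)\Big]_I=0. \tag{5}
$$
The subscripts $S$ and $(S,\cdot)$ select columns and rows respectively.

Here $\mathcal E$ is a list of $k$ distinct points of $\mathcal E_y$. The displayed definition in [10] only says $\mathcal E\in\Omega^k$, but the proof there uses this convention when it identifies $\mathcal E$ with the perturbed extended support. Appendix A shows that the theorem is false if arbitrary tuples are allowed.

Below, *definable* refers to an o-minimal structure on the real field, for instance the semi-algebraic sets. We need two standard facts [4, Chapters 1 and 4]. A first-order formula in definable sets and maps describes a definable set. The boundary of a definable subset of $\mathbb R^n$ has dimension less than $n$, and hence Lebesgue measure zero.

**Lemma 2.** *We have $\mathcal H_0\subseteq\mathcal H$. If $\varphi$ is definable, then $\mathcal H_0$ has measure zero.*

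*Proof.* Condition (5) is void for $I=\emptyset$, so $\mathcal Q_{k,[r],s,\emptyset}$ projects onto $Y_{k,r}$ when $k\ge1$. It remains to consider $Y_{0,0}=\lambda C$. A boundary point $y$ of this set satisfies $\|\Phi^*y\|_\infty=\lambda$. Then $y\in Y_{1,1}$, while $\mathcal E_{ty}=\emptyset$ for $0\le t<1$. Hence $y\in\mathrm{Bd}(Y_{1,1})\subseteq\mathcal H$.

By (1), membership in $Y_{k,r}$ is expressed by a first-order formula involving $\varphi$, $k$ amplitudes and $k$ positions. If $\varphi$ is definable, $\mathcal H_0$ is therefore a countable union of null sets. ∎

If one also prescribes the signs $\eta_y|_{\mathcal E}=s$ in $\mathcal Q_{k,S,s,I}$, the inclusion still holds. In that case $Y_{k,r}$ is a finite union of the projections, and its boundary lies in the union of their boundaries.

### 4.2 The main theorem

**Theorem 1.** *Let $y$ satisfy (A1), and let $y\notin\mathcal H_0$, which holds in particular if $y\notin\mathcal H$. Let $\mathbf m_{\beta,\mathcal X}$ be any solution of $\mathcal P_\lambda(y)$ such that $\beta\in\mathbb R^k$ has no zero entry and $\Phi_{\mathcal X}$ is injective.*

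*Then there is a $C^1$ map $y'\mapsto(\beta_{y'},\mathcal X_{y'})\in\mathbb R^k\times\Omega^k$, defined near $y$ and equal to $(\beta,\mathcal X)$ at $y$, such that $\mathbf m_{\beta_{y'},\mathcal X_{y'}}$ solves $\mathcal P_\lambda(y')$. Moreover, $M$ is invertible and (4) holds.*

*Proof.* If $k=0$, then $y$ is interior to $Y_{0,0}$, so zero is a solution near $y$. Assume $k\ge1$. Write $\mathcal E_y=\{x_1,\dots,x_m\}$ with $\mathcal X=(x_1,\dots,x_k)$, and put $s_i=\eta_y(x_i)$.

**Step 1: $\Phi_{\mathcal E_y}$ has rank $k$.** For $t\in(0,\varepsilon)^m$, let $v=\sum_it_is_i\varphi(x_i)$. Add $v$ to the observation and $\sum_it_is_i\delta_{x_i}$ to the solution. The residual is unchanged and (1) still holds, so
$$
\mathcal E_{y+v}=\mathcal E_y\qquad\text{and}\qquad\hat\mu(y+v)=\hat\mu(y)+v.
$$
Since $y\in Y_{k,k}$ and $y\notin\mathcal H_0$, all these points $y+v$ lie in $Y_{k,k}$ when $\varepsilon$ is small. Each $\hat\mu(y)+v$ then lies in one of the finitely many subspaces spanned by $k$ columns of $\Phi_{\mathcal E_y}$.

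As $t$ varies, these vectors fill a nonempty open subset of $\operatorname{Im}\Phi_{\mathcal E_y}$. Finitely many proper subspaces cannot cover such a set, so the rank is at most $k$. It equals $k$ because $\Phi_{\mathcal X}$ is injective. In particular, $y\in Y_{m,k}$.

**Step 2: localization of $\mathcal E_{y'}$.** By (A1), there are disjoint closed balls $B_i\subset\Omega_0$, centred at the $x_i$ and as small as we wish, such that
$$
s_i\eta_y>0\ \text{ and }\ s_i\nabla^2\eta_y\prec0\ \text{ on }B_i,\qquad\sup_{\Omega\setminus\bigcup_iB_i}|\eta_y|<1.
$$
The last inequality uses that $\eta_y$ vanishes at infinity. Since $p_{y'}\to p_y$ as $y'\to y$, the same inequalities hold for $\eta_{y'}$ when $y'$ is near $y$.

Every point of $\mathcal E_{y'}$ then lies in some $B_i$, where it maximizes the strictly concave function $s_i\eta_{y'}$. So each $B_i$ contains at most one point of $\mathcal E_{y'}$, and $\eta_{y'}$ equals $s_i$ at that point.

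**Step 3: expansion in a basis.** By Step 1 and $y\notin\mathcal H_0$, every $y'$ near $y$ lies in $Y_{m,k}$. Hence $\hat\mu(y')\in\operatorname{Im}\Phi_{\mathcal E'}$ for a set $\mathcal E'\subseteq\mathcal E_{y'}$ of $m$ points with $\operatorname{rank}\Phi_{\mathcal E'}=k$. By Step 2, $\mathcal E'$ has exactly one point $x_i'$ in each $B_i$, and $x_i'\to x_i$ as $y'\to y$.

Put $\mathcal X'=(x_1',\dots,x_k')$. For $y'$ near $y$, the $k$ columns of $\Phi_{\mathcal X'}$ are independent, so they form a basis of $\operatorname{Im}\Phi_{\mathcal E'}$. Thus $\hat\mu(y')=\Phi_{\mathcal X'}\beta'$, where
$$
\beta'=(\Phi_{\mathcal X'}^*\Phi_{\mathcal X'})^{-1}\Phi_{\mathcal X'}^*\,\hat\mu(y')\longrightarrow\beta\qquad\text{as }y'\to y.
$$
For $y'$ near $y$ we get $\mathrm{sign}(\beta_j')=\mathrm{sign}(\beta_j)=s_j=\eta_{y'}(x_j')$. By (2), $(\beta',\mathcal X')$ is a solution at $y'$.

**Step 4: smoothness.** By (A1) each $Q_j$ is invertible, and $\Phi_{\mathcal X}$ is injective, so $M$ is invertible by (3). Apply Lemma 1. For $y'$ near $y$, the solution $(\beta',\mathcal X')$ lies in $W$, so it equals $g(y')$. Hence $g$ is the required path. Finally, $\hat\mu=\Psi\circ g$ near $y$, which gives (4). ∎

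### 4.3 Validity almost everywhere

Risk estimation does not require a description of the exceptional set. For that purpose, Lemma 1 and a covering argument are enough.

**Theorem 2.** *For almost every $y$, formula (4) holds for every regular solution at $y$. If $\varphi$ is definable, then for almost every $y$, every regular solution at $y$ also lies on a $C^1$ path of solutions defined near $y$.*

*Proof.* For each $k$, the boxes $W\times U$ of Lemma 1 cover the set of pairs $(u,y)$ such that $u\in\Theta_k$ is a regular solution at $y$. By the Lindelöf property, countably many boxes $W_i\times U_i$, with maps $g_i$, suffice for all $k$. Let $Z_i$ be the set of $y\in U_i$ at which there is a solution in $W_i$.

By Lemma 1, the locally Lipschitz map $\hat\mu-\Psi\circ g_i$ vanishes on $Z_i$. A locally Lipschitz map is differentiable with zero derivative at almost every point of its zero set [6, Section 3.1]. Hence $J_{\hat\mu}=J_{\Psi\circ g_i}$ on $Z_i\setminus N_i$ for some null set $N_i$. Lemma 1 now gives (4) for all $y\notin\bigcup_iN_i$.

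If $\varphi$ is definable, so is each $Z_i$, and $\bigcup_i\mathrm{Bd}(Z_i)$ is null. On the interior of $Z_i$, the map $g_i$ is a path of solutions. ∎

Suppose that a regular solution exists for almost every $y$. By Section 2.2 and (3), this is the case if (A1) holds almost everywhere. Stein's lemma then gives
$$
\mathrm{dof}(\hat\mu)=\mathbb E\big[\operatorname{tr}(\Gamma_{\mathcal X}M^{-1}\Gamma_{\mathcal X}^*)\big],
$$
whether or not $\varphi$ is definable.

## 5 Fourier sampling in 1D

Let $\Omega=\Omega_0=\mathbb T$, $f_c\ge1$, $n=2f_c+1$, and
$$
\varphi(x)=\big(1,(\sqrt2\sin2\pi\ell x)_{\ell=1}^{f_c},(\sqrt2\cos2\pi\ell x)_{\ell=1}^{f_c}\big).
$$
When $\mathbb T$ is identified with the unit circle, $\varphi$ is polynomial. So $\mathcal H_0$ is null by Lemma 2. In this setting (A1) can be dropped.

**Theorem 3.** *Let $y\notin\mathcal H_0$. Then $\hat\mu$ is $C^1$ near $y$. If $\mathcal E_y=\mathbb T$, then $\operatorname{div}\hat\mu(y)=n$. Otherwise $\mathcal P_\lambda(y)$ has a unique solution, given by a regular $(\beta,\mathcal X)\in\Theta_k$ for some $k\ge0$, and*
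$$
\operatorname{div}\hat\mu(y)=2k-\nu,\qquad\nu=\sum_{j=1}^kQ_j\,(M^{-1})_{k+j,k+j}\ge0.
$$

*Proof.* A nonzero trigonometric polynomial of degree at most $f$ has at most $2f$ zeros, counted with multiplicity. It follows that for distinct $x_1,\dots,x_m$ and $L\subseteq[m]$,
$$
m+|L|\le n\quad\Longrightarrow\quad(\varphi(x_i))_{i\in[m]},\ (\varphi'(x_i))_{i\in L}\ \text{ are jointly independent}. \tag{6}
$$
Indeed, add points until $m+|L|=n$. If $p$ is orthogonal to these $n$ vectors, then $\Phi^*p$ has at least $n$ zeros, so $p=0$.

*The case $\mathcal E_y\ne\mathbb T$.* The trigonometric polynomial $1-\eta_y^2$ is nonnegative, nonzero, and of degree at most $2f_c$. Its zeros $x_1,\dots,x_m$ form $\mathcal E_y$ and have even order. The order is at least four for $i\in L:=\{i:\eta_y''(x_i)=0\}$. Hence $m+|L|\le2f_c$. By (6), $\Phi_{\mathcal E_y}$ is injective, so the solution $\mathbf m_{\beta,\mathcal X}$ is unique. By (3) and (6), it is regular.

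Since $y$ is interior to $Y_{k,k}$, each nearby $y'$ has a solution $(\beta',\mathcal X')\in\mathbb R^k\times\mathbb T^k$ with distinct positions. Comparison with the zero measure gives $\lambda\|\beta'\|_1\le\|y'\|^2/2$, so these solutions stay in a compact set. By (2), any cluster point as $y'\to y$ is a solution at $y$. By uniqueness it is a reordering of $(\beta,\mathcal X)$.

After reordering, we thus have $(\beta',\mathcal X')\to(\beta,\mathcal X)$. Lemma 1 gives $\hat\mu=\Psi\circ g$ near $y$, and (4) follows. Finally, $\operatorname{tr}(M^{-1}\Gamma_{\mathcal X}^*\Gamma_{\mathcal X})=2k-\nu$ by the definition of $M$, and $\nu\ge0$ because $Q_j\ge0$ and $M\succ0$.

*The case $\mathcal E_y=\mathbb T$.* By Section 2.2, some solution has at most $n$ atoms, so $y\in Y_{n,n}$ by (6). For $y'$ near $y$, the set $\mathcal E_{y'}$ therefore has more than $2f_c$ points. By the count above, $\eta_{y'}\equiv\pm1$. Continuity forces $p_{y'}=p_y$. Thus $\hat\mu(y')=y'-\lambda p_y$, whose divergence is $n$. ∎

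**Remark.** This is the formula of [10, Section 5]. The argument there uses the bound $|\mathcal E_y|\le f_c$ to make $\Gamma_{\mathcal X}$ injective. For signed measures, a finite extended support can have $2f_c$ points, as the certificate $\cos(2\pi f_cx)$ shows. The proof above covers these cases, since it does not need $\Gamma_{\mathcal X}$ to be injective.

## 6 Conclusion

Under (A1) and outside $\mathcal H_0$, the atoms of a linearly independent solution form a basis of the span of the extended support, and this basis persists under perturbation. Stability of the solution then follows from continuity of the prediction. Definability is used only to show that such paths exist almost everywhere. The degrees of freedom formula does not require it.

## A The convention in the definition of $\mathcal H$

Let $\widetilde{\mathcal H}$ be defined like $\mathcal H$, but with $\mathcal E$ an arbitrary element of $\Omega^k$. We show that Theorem 1 fails with $\widetilde{\mathcal H}$ as the exceptional set.

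Take $n=d=2$, $\Omega=[-\pi/2,3\pi/2]^2$, and
$$
\varphi(\theta,\tau)=\rho(\theta,\tau)\,(\cos\theta,\sin\theta),\qquad\rho(\theta,\tau)=\cos^2\tau\,\Big(1-\sin^2\frac\theta2\,\sin^2\frac\tau2\Big).
$$
Both $\varphi(\Omega)$ and $C$ are the closed unit disc. Moreover, $\rho=1$ exactly on the segment $\{\tau=0\}$ and at the point $(0,\pi)$.

Let $c_1,\dots,c_k$ be the columns of $N=\Phi_{\mathcal E}$. By (1) and (2), the tuple $\mathcal E$ carries a solution if and only if $\hat\mu(y)=Na$ for some $a$ with $a_j\langle p_y,c_j\rangle=|a_j|$ for all $j$. This condition, the rank condition and (5) are semi-algebraic in $(y,N)$. They are also invariant under $(y,N)\mapsto(Ry,RN)$ for every rotation $R$.

For arbitrary tuples, the columns $c_j$ range freely over the disc. So $\widetilde{\mathcal H}$ is a rotation-invariant null set, and we can choose $y=(t,0)\notin\widetilde{\mathcal H}$ with $t>\lambda$.

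For this $y$, we have $\eta_y=\rho\cos\theta$ and $\mathcal E_y=\{(0,0),(\pi,0),(0,\pi)\}$. The Hessians of $|\eta_y|$ at these points are $-\mathrm{diag}(1,2)$, $-\mathrm{diag}(1,\frac52)$ and $-\mathrm{diag}(\frac32,2)$, so (A1) holds. The measure $(t-\lambda)\delta_{(0,\pi)}$ is a solution with one atom. However, $\mathcal E_{y'}\subseteq\{\tau=0\}$ for every nearby $y'$ off the horizontal axis. No continuous path of solutions defined near $y$ passes through this measure.

## References

[1] K. Bredies and H. K. Pikkarainen, *Inverse problems in spaces of measures*, ESAIM Control Optim. Calc. Var., 19 (2013), pp. 190–218.

[2] Y. De Castro and F. Gamboa, *Exact reconstruction using Beurling minimal extrapolation*, J. Math. Anal. Appl., 395 (2012), pp. 336–354.

[3] C. Dossal, M. Kachour, J. Fadili, G. Peyré and C. Chesneau, *The degrees of freedom of the Lasso for general design matrix*, Statist. Sinica, 23 (2013), pp. 809–828.

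[4] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[5] V. Duval and G. Peyré, *Exact support recovery for sparse spikes deconvolution*, Found. Comput. Math., 15 (2015), pp. 1315–1355.

[6] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[7] N. R. Hansen and A. Sokol, *Degrees of freedom for nonlinear least squares estimation*, arXiv:1402.2997, 2014.

[8] R. Hettich and K. O. Kortanek, *Semi-infinite programming: theory, methods, and applications*, SIAM Rev., 35 (1993), pp. 380–429.

[9] R. Janin, *Directional derivative of the marginal function in nonlinear programming*, Math. Programming Stud., 21 (1984), pp. 110–126.

[10] C. Poon and G. Peyré, *Degrees of freedom for off-the-grid sparse estimation*, arXiv:1911.03577, 2019. All comparisons refer to this version.

[11] C. M. Stein, *Estimation of the mean of a multivariate normal distribution*, Ann. Statist., 9 (1981), pp. 1135–1151.

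[12] R. J. Tibshirani and J. Taylor, *Degrees of freedom in lasso problems*, Ann. Statist., 40 (2012), pp. 1198–1232.

[13] S. Vaiter, C. Deledalle, J. Fadili, G. Peyré and C. Dossal, *The degrees of freedom of partly smooth regularizers*, Ann. Inst. Statist. Math., 69 (2017), pp. 791–832.

[14] H. Zou, T. Hastie and R. Tibshirani, *On the "degrees of freedom" of the lasso*, Ann. Statist., 35 (2007), pp. 2173–2192.
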